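\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic production planning with regime switching,\\ general production costs and unbounded holding costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the elliptic system of a production planning problem with $N$ goods and finitely many regimes, on a bounded domain with a uniform exterior ball condition. Canepa, Covei and Pirvu solved it on a ball, for two regimes, a quadratic production cost and bounded convex holding costs. For constant nondegenerate covariances, we prove existence and uniqueness with arbitrary finite convex Hamiltonians $H_i\ge H_i(0)=0$. No growth or coercivity condition is imposed on them. The holding costs are nonnegative and belong to $L^q$, $q>N$, or to a larger Morrey class. The solution obeys an explicit Lipschitz bound that is independent of the Hamiltonians, the switching and discount rates, and the number of regimes. For $N\ge2$, Lipschitz continuity can fail at $q=N$. For superlinear production costs and locally H\"older holding costs we obtain a bounded optimal production rate.
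\end{abstract}

\section{Introduction}

Our aim is to solve a production planning problem with regime switching when the production cost need not resemble a power and the holding cost need not be bounded. The first feature allows for capacity limits, set-up costs and sign constraints on production. The second allows for congestion costs that blow up as the storage fills. For the background of such models we refer to \cite{BSVD} and \cite{CLP}.

Our starting point is the paper \cite{CCP} of Canepa, Covei and Pirvu. It treats two regimes on a ball $B_R\subset\R^N$, with production cost $|p|^2$ and continuous convex holding costs $0\le f_i\le M_i|x|^2$. Its main theorem gives a unique positive classical solution of the Hamilton--Jacobi--Bellman (HJB) system, with $z_i\le C_i(R^2-|x|^2)$. The paper \cite{C1} adds numerical and sensitivity results, and \cite{C2} considers one regime on a convex domain. The work \cite{C3} allows finitely many regimes, the Hamiltonian $|\xi|^k/k$ with $1<k\le2$, and locally H\"older holding costs on $\R^N$. It solves the system on balls and then on the whole space, and lists as open the cases of regime dependent exponents, of $k>2$, and of nonnegative production. The result below covers these three cases on bounded domains. The ergodic problem for systems with Hamiltonians of power growth is studied in \cite{ABR}.

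The main difficulty is to bound the gradient. For a single equation $-\Delta z+H(\nabla z)=f$ two kinds of results are known. When $f$ is regular, Lions \cite{L80} showed that convexity of $H$ can replace growth restrictions. When $f$ is only bounded, one can double the variables as in Ishii and Lions \cite{IL} (see also \cite{PP}, \cite{LN}), and a Hamiltonian that does not depend on $x$ then cancels. When $f$ is unbounded, the estimates come instead from integral Bernstein, duality or blow-up arguments \cite{L85}, \cite{CG1}, \cite{CG2}, \cite{K}. These allow $f$ to change sign, but they assume growth and coercivity conditions on $H$ modelled on a power, and their constants depend on $H$.

Here we show that for $f_i\ge0$ one can have an unrestricted Hamiltonian and unbounded data at the same time. Suppose, for example, that the domain $D$ is bounded and convex, that the covariance matrices are constant and at least $\lambda I$, and that $q>N$. For any convex Hamiltonians $H_i:\R^N\to[0,\infty)$ with $H_i(0)=0$, the Dirichlet problem has a unique solution, and
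\begin{equation}\label{intro}
|\nabla z_i|\le \frac{5000}{(1-N/q)^{3/2}}\,\frac{\operatorname{diam}D}{\lambda}\,
\max_j\Big(\frac1{|D|}\int_D f_j^q\Big)^{1/q}.
\end{equation}
The Hamiltonians, the switching and discount rates and the number of regimes do not appear on the right. To our knowledge, such an estimate with $q<\infty$ is new even for a single equation. For $N\ge2$ the condition $q>N$ cannot be relaxed to $q=N$, already in the quadratic model of \cite{CCP}. For that model we also find the best constant, independent of $R$, in the bound $z_i\le C(R^2-|x|^2)$.

The proof compares two inventories driven by the same production plan. We borrow the reflection coupling from \cite{LR}, the splitting of the covariance from \cite{PW}, and the use of one control for two reflected trajectories from \cite{Co}. These ideas handle bounded costs. For unbounded costs the danger is that the common drift, on which we have no bound, may hold the second inventory where $f_i$ is large. The new step is to give that inventory a small independent noise which the drift does not see. This noise averages the holding cost. Its intensity is a small power of the distance between the inventories, so it does not destroy the gain from reflection.

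Section \ref{sec2} describes the model and the assumptions. Section \ref{sec3} contains the main theorem, the verification result and the sharpness statements.

\section{Formulation of the model}\label{sec2}

A factory produces $N\ge1$ goods in an economy with $m\ge1$ regimes. We work on a filtered probability space carrying an $N$-dimensional Brownian motion $w$ and an independent Markov chain $\epsilon(t)\in\{1,\dots,m\}$. The rate matrix $A=(a_{ij})$ of the chain satisfies
\[
a_{ij}\ge0\quad(i\ne j),\qquad \sum_j a_{ij}=0,
\]
and need not be irreducible. A control is a progressively measurable process $p(t)\in\R^N$ with locally integrable paths. It represents the production rate net of demand. The net inventory follows
\begin{equation}\label{state}
dy(t)=p(t)\,dt+\Sigma_{\epsilon(t)}^{1/2}\,dw(t),\qquad y(0)=x,\quad \epsilon(0)=i,
\end{equation}
where the $\Sigma_i$ are constant symmetric matrices with $\Sigma_i\ge\lambda I$ for some $\lambda>0$.

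Production ends at the first exit time $\tau$ of $y$ from a bounded connected open set $D\subset\R^N$. We assume that, for some $\rho>0$, every point of $\partial D$ lies on the boundary of an open ball of radius $\rho$ disjoint from $D$. This includes all bounded convex domains and all bounded $C^{1,1}$ domains. Put
\[
\ell=\operatorname{diam}D,\qquad d(x)=\operatorname{dist}(x,\partial D),\qquad
D_\eta=\{x\in D:d(x)>\eta\},\qquad
\kappa=\frac{\ell}{\lambda\rho}\max_i\tr\Sigma_i .
\]

\subsection{The Objective}

Given discount rates $\alpha_i\ge0$, the factory minimizes
\begin{equation}\label{cost}
J(x,i;p)=E\int_0^\tau\Lambda_t\big[c_{\epsilon(t)}(p(t))+f_{\epsilon(t)}(y(t))\big]dt,
\qquad \Lambda_t=\exp\Big(-\int_0^t\alpha_{\epsilon(u)}\,du\Big).
\end{equation}
In \cite{CCP} the discount factor is written $e^{-\alpha_{\epsilon(t)}t}$. When the rates differ, it is $\Lambda_t$ that leads to the stationary system studied there; see \cite[Remark 3.1]{C3}.

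The production costs are assumed to satisfy
\begin{equation}\label{hc}
c_i:\R^N\to[0,\infty]\ \text{is lower semicontinuous},\qquad c_i(0)=0,\qquad
\lim_{|p|\to\infty}\frac{c_i(p)}{|p|}=\infty .
\end{equation}
They need not be convex, and the value $+\infty$ marks the forbidden rates.

To measure the holding costs, extend functions on $D$ by zero, let $G$ be a standard Gaussian vector in $\R^N$, and set
\[
[f]_\beta=\sup_{x\in\R^N,\ r>0} r^\beta\,E\big|f(x+rG/\sqrt N)\big| .
\]
We assume that, for some $\beta\in[0,1)$,
\begin{equation}\label{hf}
f_i:D\to[0,\infty)\ \text{is Borel},\qquad K:=\frac{\ell^{1-\beta}}{\lambda}\max_i[f_i]_\beta<\infty .
\end{equation}
The Gaussian density is a mixture of indicators of balls and is bounded below on the unit ball. Hence $[f]_\beta<\infty$ is equivalent to the Morrey condition $\int_{B_r(x)}|f|\le Cr^{N-\beta}$ for all balls. For example, $(R-|x|)^{-\beta}$ on $B_R$ satisfies it. Clearly $[f]_0\le\|f\|_\infty$. For $1\le q<\infty$, Jensen's inequality and the maximum of the Gaussian density give
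\begin{equation}\label{Lq}
[f]_{N/q}\le\Big(\frac N{2\pi}\Big)^{N/(2q)}\|f\|_{L^q(D)}
\le \ell^{N/q}\Big(\frac1{|D|}\int_D|f|^q\Big)^{1/q}.
\end{equation}
The second inequality uses the isodiametric bound $|D|\le|B_1|(\ell/2)^N$ and $|B_1|\le(2\pi e/N)^{N/2}$. Thus (\ref{hf}) holds for all nonnegative $f_i\in L^q(D)$ with $q>N$.

\section{The Methodology}\label{sec3}

We solve the HJB system first and identify its solution with the value function afterwards. Write
\begin{equation}\label{ham}
\cL_iu=\tfrac12\tr(\Sigma_i\nabla^2u),\qquad H_i(\xi)=\sup_{p\in\R^N}\{-p\cdot\xi-c_i(p)\}.
\end{equation}
The system associated with (\ref{cost}) is, for $i=1,\dots,m$,
\begin{align}
-\cL_iz_i+H_i(\nabla z_i)+\alpha_iz_i-\sum_ja_{ij}z_j&=f_i&&\text{in }D,\label{sys}\\
z_i&=0&&\text{on }\partial D.\label{bc}
\end{align}
The only consequence of (\ref{hc}) that we need in order to solve it is
\begin{equation}\label{hH}
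H_i:\R^N\to[0,\infty)\ \text{is convex},\qquad H_i(0)=0 .
\end{equation}
A \emph{solution} is a function $z\in[C^1(D)\cap C(\overline D)]^m$ that satisfies (\ref{bc}), and satisfies (\ref{sys}) in the sense of distributions. Sub- and supersolutions of (\ref{sys}) are understood in the same class. A solution is \emph{classical} if it belongs to $[C^2(D)]^m$.

We use two standard probabilistic facts. First, let $z$ be a classical solution. Let $X$ be a continuous semimartingale with drift $b_t\,dt$ and quadratic covariation $\Sigma_{\epsilon(t)}dt$, with $X_0=x$ and $\epsilon(0)=i$. If $T$ is a bounded stopping time up to which $X$ stays in a fixed compact subset of $D$, then It\^o's formula with switching \cite{YZ} and (\ref{sys}) give
\begin{equation}\label{ito}
z_i(x)=E\big[\Lambda_Tz_{\epsilon(T)}(X_T)\big]
+E\int_0^T\Lambda_t\big[f_{\epsilon(t)}-H_{\epsilon(t)}(\nabla z_{\epsilon(t)})-b_t\cdot\nabla z_{\epsilon(t)}\big](X_t)\,dt .
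\end{equation}
Second, a stochastic differential equation with bounded Borel drift and constant nondegenerate diffusion matrix has a unique strong solution \cite{V}. Applying this between the jumps of $\epsilon$, we can solve (\ref{state}) strongly for every bounded Borel feedback $p(t)=b_{\epsilon(t)}(y(t))$.

Our main result is the following.

\begin{theorem}\label{main}
Let $D$, $A$, $\Sigma_i$, $\alpha_i$ be as in Section \ref{sec2}, and assume (\ref{hf}) and (\ref{hH}). Then (\ref{sys})--(\ref{bc}) has a unique solution. For all $i$ and all $x,y\in\overline D$,
\begin{gather}
0\le z_i(x)\le\frac{10\,e^\kappa K}{1-\beta}\,d(x),\label{bd}\\
|z_i(x)-z_i(y)|\le L_*|x-y|,\qquad L_*:=\frac{5000\,e^\kappa K}{(1-\beta)^{3/2}} .\label{lip}
\end{gather}
If $D$ is convex, the factor $e^\kappa$ can be omitted. The solution is locally $C^{1,\beta'}$ for every $0<\beta'<1-\beta$, and it is classical if the $f_i$ are locally H\"older continuous in $D$.

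Finally, $z_i>0$ in $D$ if the chain started at $i$ can visit a regime $j$ (possibly $j=i$) for which $f_j$ is not a.e.\ zero. Otherwise $z_i\equiv0$.
\end{theorem}

Estimate (\ref{intro}) follows from (\ref{lip}) and (\ref{Lq}). To recover Theorem 1 of \cite{CCP}, take $m=2$, $D=B_R$, $\Sigma_i=\sigma_i^2I$, $H_i(\xi)=|\xi|^2/4$ and $\beta=0$. Convex $f_i$ are locally Lipschitz, and $d(x)\le(R^2-|x|^2)/R$. The numerical constants have not been optimized.

\subparagraph{Proof}
There are five steps. Step 1 gives comparison, uniqueness and positivity. Steps 2 and 3 prove (\ref{bd}) and (\ref{lip}) for classical solutions. Step 4 constructs the solution for smooth holding costs, and Step 5 removes the smoothness. For convex $D$ every $\rho$ is allowed, so the assertion about $e^\kappa$ follows at the end by letting $\rho\to\infty$. (The results quoted from \cite{GT} are elementary when $N=1$.)

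\medskip
\textbf{Step 1.} We use the strong maximum principle in the following form, a consequence of the weak Harnack inequality \cite[Theorem 8.18]{GT}. If $0\le h\in C^1(D)$ and $-\cL_ih+b\cdot\nabla h+ch\ge0$ in distributions, with $b$ locally bounded and $c\ge0$ constant, then $h>0$ in $D$ or $h\equiv0$.

Let $u$ be a subsolution and $v$ a supersolution of (\ref{sys}), with $u\le v$ on $\partial D$. We claim that $u\le v$ in $D$. Here the $f_i$ may be any locally integrable functions. Suppose that $\mu=\max_{j}\max_{\overline D}(u_j-v_j)>0$, and let the maximum be attained at $(i,x_0)$. Then $x_0\in D$. Put $h_j=\mu-u_j+v_j\ge0$. Since $H_i$ is locally Lipschitz, $H_i(\nabla v_i)-H_i(\nabla u_i)=b\cdot\nabla h_i$ with $b$ measurable and locally bounded. Subtracting the two inequalities gives
\[
-\cL_ih_i+b\cdot\nabla h_i+(\alpha_i-a_{ii})h_i\ge\alpha_i\mu+\sum_{j\ne i}a_{ij}h_j\ge0 .
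\]
As $h_i(x_0)=0$, we get $h_i\equiv0$, which contradicts $h_i\ge\mu$ on $\partial D$. This proves the claim, and with it uniqueness.

Since $0$ is a subsolution, a solution $z$ is nonnegative. Writing $H_i(\nabla z_i)=b\cdot\nabla z_i$, we have
\[
-\cL_iz_i+b\cdot\nabla z_i+(\alpha_i-a_{ii})z_i=f_i+\sum_{j\ne i}a_{ij}z_j\ge0 .
\]
So either $z_i>0$ in $D$ or $z_i\equiv0$. In the second case $f_i=0$ a.e., and $z_j\equiv0$ whenever $a_{ij}>0$. By iteration, $f_j=0$ a.e.\ for every $j$ accessible from $i$. Conversely, the equations of the regimes accessible from $i$ form a closed system. If their data vanish, uniqueness for that system gives $z_i\equiv0$.

\medskip
\textbf{Step 2.} In this step and the next, $z$ is a classical solution. Replace $z(x)$ by $z(\ell x)$ and multiply the equations by $\ell^2/\lambda$. The new system is of the same kind, with covariances $\Sigma_i/\lambda$ and data $\ell^2\lambda^{-1}f_i(\ell x)$. The number $\kappa$ is unchanged and $K$ is multiplied by $\ell$. We may therefore assume in both steps that $\ell=\lambda=1$. Then
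\begin{equation}\label{gauss}
Ef_j(x+\sqrt t\,G)\le K(Nt)^{-\beta/2}\qquad\text{for all }j,\ x\in\R^N,\ t>0 .
\end{equation}
The same bound holds for any Gaussian vector with covariance at least $tI$, since such a vector has the law of $\sqrt t\,G$ plus an independent vector.

Fix $i$ and $x\in D$, and write $d=d(x)$. Let $X$ solve (\ref{state}) with $p=0$, and let $\tau$ be its exit time. Choose $x_0\in\partial D$ with $|x-x_0|=d$, let $x_1$ be the centre of an exterior ball at $x_0$, and put $\delta(y)=|y-x_1|-\rho$. For $y\in D$,
\[
0\le\delta(y)\le|y-x_0|<1,\qquad|\nabla\delta(y)|=1,\qquad\tr(\Sigma_j\nabla^2\delta(y))\le\kappa .
\]
For $d<r\le1$ define
\[
\psi(u)=2\int_0^ue^{\kappa(1-v)}(r-v)\,dv,\qquad 0\le u\le r .
\]
This function is increasing and concave, $\psi(r)\ge r^2$, and $\psi(d)\le2e^\kappa rd$. In $D\cap\{\delta<r\}$ we have, for every $j$,
\[
\cL_j(\psi\circ\delta)\le\tfrac12(\psi''+\kappa\psi')(\delta)\le-1 .
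\]
Let $\tau_r$ be the exit time of $X$ from this set. It\^o's formula gives
\[
E\tau_r+r^2P(\tau_r<\tau)\le2e^\kappa rd .
\]
Using Markov's inequality, and noting that $\tau_1=\tau$, we obtain
\begin{equation}\label{surv}
P(\tau>r^2)\le\frac{2e^\kappa d}{r}\quad(0<r\le1),\qquad E\tau\le2e^\kappa d .
\end{equation}
(The first bound is trivial for $r\le d$.)

Apply (\ref{ito}) up to the minimum of $n$ and the exit time from $D_{1/n}$, and let $n\to\infty$. Since $H_j\ge0$, $\tau<\infty$ a.s.\ and $z=0$ on $\partial D$,
\[
z_i(x)\le\int_0^\infty E\big[f_{\epsilon(t)}(X_t);\tau>t\big]\,dt .
\]
Let $0<u<t$. Given the whole path of $\epsilon$ and the path of $w$ up to time $t-u$, the vector $X_t$ is Gaussian with covariance at least $uI$. By (\ref{gauss}), the integrand is at most $Ku^{-\beta/2}P(\tau>t-u)$. We take $u=\min\{t/2,1\}$ and use (\ref{surv}):
\[
z_i(x)\le2e^\kappa Kd\int_0^2(t/2)^{-(1+\beta)/2}dt+KE\tau
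\le\Big(\frac8{1-\beta}+2\Big)e^\kappa Kd\le L_0d,
\qquad L_0:=\frac{10e^\kappa K}{1-\beta}.
\]
This is (\ref{bd}).

\medskip
\textbf{Step 3.} Fix any $L>L_*$, so that in particular $L\ge8L_0$. Put
\[
\gamma=\tfrac23(1-\beta),\qquad\omega(r)=L\Big(r-\frac{r^{1+\gamma}}{4(1+\gamma)}\Big),\quad0\le r\le2 .
\]
Then $L/2\le\omega'\le L$ and $\omega''(r)=-L\gamma r^{\gamma-1}/4$. To prove (\ref{lip}) it suffices to show that
\[
\mu:=\max_i\max_{x,y\in\overline D}\big\{z_i(x)-z_i(y)-\omega(|x-y|)\big\}\le0 .
\]
Suppose that $\mu>0$. Let $(i,x,y)$ attain the maximum, and set $s=|x-y|\in(0,1]$ and $\nu=(x-y)/s$. If $x$ or $y$ were on $\partial D$, Step 2 would give $z_i(x)-z_i(y)\le L_0s\le\omega(s)$. So both points lie in $D$, and we fix $\eta\in(0,s/2)$ with $x,y\in D_\eta$.

\emph{The coupling.} For $v\in\overline{D_\eta}$ let $-b_j(v)$ be the element of least norm in the subdifferential $\partial H_j(\nabla z_j(v))$, and put $b_j=0$ elsewhere. Each $b_j$ is bounded and Borel. Its size will play no role. By convexity, for $u,v\in\overline{D_\eta}$,
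\begin{equation}\label{conv}
H_j(\nabla z_j(u))-H_j(\nabla z_j(v))+b_j(v)\cdot\big(\nabla z_j(u)-\nabla z_j(v)\big)\ge0 .
\end{equation}
Take independent $N$-dimensional Brownian motions $w^1,w^2,w^3$, independent of a chain $\epsilon$ started at $i$. Let $\Gamma_j=(\Sigma_j-I)^{1/2}$, and let $Y$ be the strong solution of
\[
dY_t=b_{\epsilon(t)}(Y_t)\,dt+dw^1_t+\Gamma_{\epsilon(t)}\,dw^2_t,\qquad Y_0=y .
\]
It is a function of $(w^1,w^2,\epsilon)$ alone. Define $\theta\in(0,1)$, $\chi$ and $\widetilde w$ by
\begin{equation}\label{theta}
\theta^2=\frac{\gamma s^\gamma}{24N},\qquad\chi=\sqrt{1-\theta^2},\qquad
\widetilde w=\chi\,(I-2\nu\otimes\nu)\,w^1+\theta w^3 .
\end{equation}
Then $\widetilde w$ is a standard Brownian motion in the joint filtration, independent of $(w^2,\epsilon)$. Put
\[
Z_t=s\nu+\widetilde w_t-w^1_t,\qquad X_t=Y_t+Z_t .
\]
Thus $X_0=x$ and
\[
dX_t=b_{\epsilon(t)}(Y_t)\,dt+d\widetilde w_t+\Gamma_{\epsilon(t)}\,dw^2_t .
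\]
The processes $X$ and $Y$ have the same drift, and each has quadratic covariation $\Sigma_{\epsilon(t)}dt$. Let
\[
S=s^2\wedge\inf\{t:|Z_t-s\nu|\ge s/2\},\qquad
T=S\wedge\inf\{t:X_t\notin D_\eta\ \text{or}\ Y_t\notin D_\eta\}.
\]
For $t\le S$ we have $s/2\le|Z_t|\le3s/2$.

Apply (\ref{ito}) to $X$ and to $Y$ and subtract. By (\ref{conv}), $f_j\ge0$ and $0<\Lambda_t\le1$,
\begin{equation}\label{diff}
\mu+\omega(s)\le E\Big[\Lambda_T\big(z_{\epsilon(T)}(X_T)-z_{\epsilon(T)}(Y_T)\big)\Big]+\int_0^{s^2}Ef_{\epsilon(t)}(X_t)\,dt .
\end{equation}
Next we claim that
\begin{equation}\label{path}
z_{\epsilon(T)}(X_T)-z_{\epsilon(T)}(Y_T)\le\mu+\omega(|Z_S|).
\end{equation}
If $T=S$, this follows from the definition of $\mu$. If $T<S$, one of $X_T$, $Y_T$ is at distance $\eta$ from $\partial D$, so $d(X_T)\le|Z_T|+\eta\le2s$. By Step 2, the left side of (\ref{path}) is then at most
\[
2L_0s\le Ls/4\le\omega(s/2)\le\omega(|Z_S|).
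\]
This proves (\ref{path}). Its right side is positive, so (\ref{diff}) yields
\begin{equation}\label{key}
\omega(s)-E\,\omega(|Z_S|)\le\int_0^{s^2}Ef_{\epsilon(t)}(X_t)\,dt .
\end{equation}

\emph{The left side of (\ref{key}).} Write $Z_t=U_t\nu+V_t$ with $V_t\perp\nu$. By (\ref{theta}), $U$ is a Brownian motion started at $s$ with variance rate
\[
(1+\chi)^2+\theta^2=2+2\chi\in[2,4].
\]
Each of the $N-1$ coordinates of $V$ is a Brownian motion started at $0$ with variance rate
\[
(1-\chi)^2+\theta^2=2-2\chi\le2\theta^2 .
\]
For $t\le S$ we have $s/2\le U_t\le3s/2$, and therefore
\[
0\le|Z_t|-U_t\le\frac{|V_t|^2}{s},\qquad\omega''(U_t)\le-\frac{L\gamma}6s^{\gamma-1}.
\]
It\^o's formula and the choice of $\theta$ now give
\begin{align*}
E\,\omega(|Z_S|)&\le E\,\omega(U_S)+\frac LsE|V_S|^2\\
&\le\omega(s)-\Big(\frac{L\gamma}6s^{\gamma-1}-\frac{2N\theta^2L}s\Big)ES
=\omega(s)-\frac{L\gamma}{12}s^{\gamma-1}ES .
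\end{align*}
By the definition of $S$, we have $s^2\le S+4|Z_S-s\nu|^2$. Also $E|Z_S-s\nu|^2\le(4+2N\theta^2)ES\le5ES$. Hence $ES\ge s^2/21$, and
\begin{equation}\label{gain}
\omega(s)-E\,\omega(|Z_S|)\ge\frac{L\gamma}{252}s^{1+\gamma}=\frac{L(1-\beta)}{378}s^{1+\gamma}.
\end{equation}

\emph{The right side of (\ref{key}).} The pair $(X_t-\theta w^3_t,\epsilon(t))$ is a function of $(w^1,w^2,\epsilon)$, so it is independent of $w^3$. Conditioning on this pair and using (\ref{gauss}), we get
\[
Ef_{\epsilon(t)}(X_t)\le K(N\theta^2t)^{-\beta/2}.
\]
Since $24/\gamma=36/(1-\beta)$, $s\le1$ and $2-\beta-\gamma/2=1+\gamma$, it follows that
\begin{equation}\label{loss}
\int_0^{s^2}Ef_{\epsilon(t)}(X_t)\,dt\le2K\Big(\frac{24}\gamma\Big)^{\beta/2}s^{2-\beta-\gamma\beta/2}
\le\frac{12K}{\sqrt{1-\beta}}\,s^{1+\gamma}.
\end{equation}

Together, (\ref{key}), (\ref{gain}) and (\ref{loss}) give $L\le4536\,K(1-\beta)^{-3/2}\le L_*$, a contradiction. So (\ref{lip}) holds for every classical solution.

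\medskip
\textbf{Step 4.} We begin with the linear problem. If $g$ is Lipschitz on $\overline D$, then, by the exterior ball condition, the problem $-\cL_iu=g$ in $D$, $u=0$ on $\partial D$ has a unique solution $u=\mathcal G_ig\in C^2(D)\cap C(\overline D)$ \cite[Theorem 6.13]{GT}. Apply Step 3 to the data $g^+$ and $g^-$, with one regime, zero Hamiltonian, zero discount and $\beta=1/2$. By (\ref{Lq}), the Lipschitz constant of $\mathcal G_ig$ is at most $C\|g\|_{L^{2N}(D)}$.

Thus $\mathcal G_i$ extends to a bounded operator from $L^{2N}(D)$ to the Lipschitz functions vanishing on $\partial D$. By the interior $W^{2,q}$ estimate \cite[Theorem 9.11]{GT}, it is also bounded into $W^{2,2N}(D')$ for each $D'\Subset D$. The image of a bounded sequence therefore has uniformly bounded gradients and a subsequence converging in $C^1_{\rm loc}(D)$. Hence $\mathcal G_i:L^{2N}(D)\to W^{1,2N}_0(D)$ is compact.

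Now let the $f_i\ge0$ be restrictions of smooth functions on $\R^N$. Choose $k$ larger than the norm of every subgradient of every $H_i$ at points of $\{|\xi|\le L_*\}$, and put
\[
\widetilde H_i(\xi)=\inf_{\xi'\in\R^N}\{H_i(\xi')+k|\xi-\xi'|\}.
\]
This function satisfies (\ref{hH}), is globally Lipschitz, and equals $H_i$ for $|\xi|\le L_*$. The map
\[
(\mathcal Tv)_i=\mathcal G_i\Big(f_i-\widetilde H_i(\nabla v_i)-\alpha_iv_i+\sum_ja_{ij}v_j\Big)
\]
is therefore continuous and compact on $[W^{1,2N}_0(D)]^m$.

Suppose that $v=t\,\mathcal Tv$ with $t\in[0,1]$. Then $v$ is continuous on $\overline D$, vanishes on $\partial D$, and is locally $C^{1,1/2}$. So $\cL_iv_i$ is locally H\"older, and $v$ is $C^2$ in $D$ by Schauder theory. Thus $v$ is a classical solution of the system with data $(t\widetilde H_i,t\alpha_i,tA,tf_i)$. These data satisfy our assumptions, so $|\nabla v_i|\le L_*$ by Step 3. The set of all such $v$ is bounded, and the Leray--Schauder theorem \cite[Theorem 11.3]{GT} gives a fixed point $z$ of $\mathcal T$. Since $|\nabla z_i|\le L_*$, it is a classical solution of (\ref{sys})--(\ref{bc}) with the original $H_i$.

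\medskip
\textbf{Step 5.} Let the $f_i$ satisfy only (\ref{hf}). They are integrable. Let $f^n_i$ be standard mollifications of their extensions by zero. Then $f_i^n\ge0$, $f_i^n\to f_i$ in $L^1(\R^N)$, and $[f^n_i]_\beta\le[f_i]_\beta$, both before and after restriction to $D$. The corresponding solutions $z^n$ from Step 4 satisfy (\ref{bd}) and (\ref{lip}) with the original $K$.

Fix $i$ and put $P_tg(x)=Eg(x+\sqrt t\,\Sigma_i^{1/2}G)$. We have $\|P_{t/2}f^n_i\|_\infty\le Ct^{-\beta/2}$. Writing $P_t=P_{t/2}P_{t/2}$ and differentiating the Gaussian kernel gives
\[
\|\nabla^kP_tf_i^n\|_\infty\le Ct^{-(\beta+k)/2},\qquad k=0,1,2,
\]
with $C$ independent of $n$. By interpolation, $\|P_tf_i^n\|_{C^{1,\beta'}}\le Ct^{-(1+\beta+\beta')/2}$ for $t\le1$. So the smooth functions $v^n=\int_0^1P_tf^n_i\,dt$ are bounded in $C^{1,\beta'}(\R^N)$ when $0<\beta'<1-\beta$. Moreover $-\cL_iv^n=f_i^n-P_1f_i^n$, whence
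\[
\cL_i(z_i^n-v^n)=H_i(\nabla z_i^n)+\alpha_iz_i^n-\sum_ja_{ij}z_j^n-P_1f_i^n\quad\text{in }D .
\]
The right side is bounded uniformly in $n$. Interior $W^{2,q}$ estimates with $q$ large show that $z_i^n$ is bounded in $C^{1,\beta'}_{\rm loc}(D)$.

A subsequence of $z^n$ thus converges uniformly on $\overline D$ and in $C^1_{\rm loc}(D)$. The limit is a solution, is locally $C^{1,\beta'}$, and satisfies (\ref{bd}) and (\ref{lip}). If the $f_i$ are locally H\"older, then so is $\cL_iz_i$, and $z$ is classical. \hfill$\square$

\subsection{Verification}

Let the $H_i$ now come from costs satisfying (\ref{hc}). The maximizers in (\ref{ham}) form a nonempty compact set, which is locally bounded and has closed graph as a function of $\xi$. Hence there is a Borel selection $\pi_i(\xi)$ of maximizers. Define the feedback
\begin{equation}\label{feed}
p^*(t)=\pi_{\epsilon(t)}\big(\nabla z_{\epsilon(t)}(y(t))\big)\ \text{ if }y(t)\in D,\qquad p^*(t)=0\ \text{ otherwise}.
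\end{equation}

\begin{theorem}\label{ver}
Assume (\ref{hc}) and (\ref{hf}), and let the $f_i$ be locally H\"older continuous in $D$. Then the feedback (\ref{feed}) is bounded,
\[
|p^*(t)|\le\max_j\,\sup\{|p|:c_j(p)\le L_*|p|\}<\infty,
\]
and it is optimal: $z_i(x)=J(x,i;p^*)\le J(x,i;p)$ for all $x\in D$, all $i$ and every control $p$.
\end{theorem}

\subparagraph{Proof}
Step 1 shows that $J(x,i;p^*)\le z_i(x)$, and Step 2 that $z_i(x)\le J(x,i;p)$ for every $p$. We denote by $\tau_n$ the exit time of $y$ from $D_{1/n}$.

\medskip
\textbf{Step 1.} If $|\xi|\le L_*$ and $p=\pi_j(\xi)$, then $c_j(p)=-p\cdot\xi-H_j(\xi)\le L_*|p|$. With (\ref{lip}) and (\ref{hc}) this gives the bound on $p^*$. In particular the controlled equation has a strong solution. For this solution, (\ref{ito}) with $T=t\wedge\tau_n$ and $z\ge0$ give
\[
z_i(x)\ge E\int_0^{t\wedge\tau_n}\Lambda_u\big[c_{\epsilon(u)}(p^*(u))+f_{\epsilon(u)}(y(u))\big]du .
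\]
Letting $n,t\to\infty$, we get $z_i(x)\ge J(x,i;p^*)$.

\medskip
\textbf{Step 2.} Let $p$ be a control with $J=J(x,i;p)<\infty$. Use $-H_j(\xi)-p\cdot\xi\le c_j(p)$ in (\ref{ito}) with $T=t\wedge\tau_n$, and let $n\to\infty$. In view of (\ref{bd}),
\begin{equation}\label{tail}
z_i(x)\le J+\max_j\|z_j\|_\infty\,E[\Lambda_t;\tau>t].
\end{equation}
The discount rates may vanish, so the last term needs an argument. By (\ref{hc}) there is $p_0\ge0$ with $|p|\le p_0+c_j(p)$ for all $p$ and $j$. Let $k=2(p_0+1)/\lambda$ and $\varphi(y)=C_0-e^{ky_1}$, with $C_0$ so large that $\varphi\ge0$ on $\overline D$. Then, in $D$,
\[
\cL_j\varphi+p\cdot\nabla\varphi-\alpha_j\varphi\le ke^{ky_1}(c_j(p)-1)\le C_1c_j(p)-C_2
\]
for some $C_1,C_2>0$. It\^o's formula gives
\[
C_2\int_0^\infty E[\Lambda_t;\tau>t]\,dt\le\varphi(x)+C_1J<\infty .
\]
The integrand is nonincreasing, so it tends to zero. Now (\ref{tail}) yields $z_i(x)\le J$. \hfill$\square$

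\medskip
The uniformity in Theorem \ref{main} also gives information on costs that are not superlinear, such as $c_i(p)=|p|$. Drop the last condition in (\ref{hc}) and keep the other assumptions of Theorem \ref{ver}. Both theorems apply after setting $c_i=+\infty$ for $|p|>n$. Letting $n\to\infty$, we see that the infimum of $J$ over bounded controls still satisfies (\ref{bd}) and (\ref{lip}).

\subsection{Sharpness}

We return to the quadratic model of \cite{CCP}, with any number of regimes:
\begin{equation}\label{quad}
D=B_R,\qquad\Sigma_i=\sigma_i^2I,\qquad H_i(\xi)=|\xi|^2/4 .
\end{equation}
The first two parts of the next theorem show the limits of assumption (\ref{hf}). The third identifies the best constant that is independent of $R$.

\begin{theorem}\label{sharp}
Assume (\ref{quad}).
\begin{enumerate}
\item[(i)] Let $N\ge2$. For any $R$, $A$, $\sigma_i$, $\alpha_i$ there are positive $f_i\in C^\infty(B_R)\cap L^N(B_R)$, so that $[f_i]_1<\infty$, for which the unique solution has $z_i/(R^2-|x|^2)$ unbounded for every $i$. In particular no $z_i$ is Lipschitz.
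\item[(ii)] For $N=m=1$, $\sigma_1=1$, $\alpha_1=0$, $f_1=-1$ and $R\ge\pi/2$ there is no solution.
\item[(iii)] If $M>0$ and $0\le f_i\le M|x|^2$ for all $i$, then $z_i\le\sqrt M\,(R^2-|x|^2)$. If in addition $f_k=M|x|^2$ for some $k$, then, with $A$, $\sigma_i$, $\alpha_i$ fixed,
\[
\lim_{R\to\infty}\ \sup_{x\in B_R}\frac{z_k(x)}{R^2-|x|^2}=\sqrt M .
\]
\end{enumerate}
\end{theorem}

\subparagraph{Proof}
(i) Fix $\zeta\in\partial B_R$ and put
\[
h=R^2-|x|^2,\qquad r=|x-\zeta|,\qquad t=3+\log(2R/r),\qquad v=h\log t .
\]
In $B_R$ we have $t\ge3$ and $0<h\le2Rr$, so $v$ extends continuously by zero to $\partial B_R$. Using $2x\cdot(x-\zeta)=r^2-h$, we compute
\[
-\Delta v=2N\log t-\frac2t+\frac{h(Nt+1)}{r^2t^2}>0,\qquad|\nabla v|\le2R(1+\log t).
\]
Set $f_i=-\frac{\sigma_i^2}2\Delta v+\frac14|\nabla v|^2+\alpha_iv$. Then $0<f_i\le C/(rt)$. Since $\int_3^\infty t^{-N}dt<\infty$, we have $f_i\in L^N(B_R)$, and $[f_i]_1<\infty$ by (\ref{Lq}). The vector $(v,\dots,v)$ is a solution, and it is the only one by Step 1 of the proof of Theorem \ref{main}. Finally $v/h\to\infty$ as $x\to\zeta$.

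(ii) A solution would be classical, and $u=e^{-z_1/2}$ would satisfy $u''+u=0$ and be positive on $[-R,R]$. But every solution of this equation has a zero in each closed interval of length $\pi$.

(iii) The function $v=\sqrt M(R^2-|x|^2)$ is nonnegative and concave in $B_R$, and $|\nabla v|^2/4=M|x|^2$. So $(v,\dots,v)$ is a supersolution, and comparison gives the upper bound.

For the limit, fix $0<c<\sqrt M$ and put $a=\alpha_k-a_{kk}$. Choose $r_0\in(0,1)$ such that $c^2+ac(1-r_0)<Mr_0^2$. On the annulus $r_0R<|x|<R$ let
\[
\phi(x)=R^2\psi(|x|/R),\qquad\psi(r)=\frac{2c(r-r_0)(1-r)}{1-r_0}.
\]
On $[r_0,1]$ we have $|\psi'|\le2c$ and $0\le\psi\le c(1-r_0)$. Also $|\cL_k\phi|\le C$ with $C$ independent of $R$. Hence, for large $R$,
\[
-\cL_k\phi+\tfrac14|\nabla\phi|^2+a\phi\le C+R^2\big(c^2+ac(1-r_0)\big)\le M|x|^2 .
\]
Since $z\ge0$, the function $z_k$ is a supersolution of the same scalar equation, and $\phi=0\le z_k$ on the boundary of the annulus. Comparison on each component of the annulus gives $z_k\ge\phi$. As $|x|\to R$, we have $\phi/(R^2-|x|^2)\to c$. Letting $c\uparrow\sqrt M$ finishes the proof. \hfill$\square$

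\begin{thebibliography}{99}

\bibitem{ABR} A. Arapostathis, A. Biswas and P. Roychowdhury, On ergodic control problem for viscous Hamilton--Jacobi equations for weakly coupled elliptic systems, arXiv:2106.09497.

\bibitem{BSVD} A. Bensoussan, S. P. Sethi, R. Vickson and N. Derzko, Stochastic production planning with production constraints, SIAM J. Control Optim. 22 (1984), 920--935.

\bibitem{CLP} A. Cadenillas, P. Lakner and M. Pinedo, Optimal production management when demand depends on the business cycle, Oper. Res. 61 (2013), 1046--1062.

\bibitem{CCP} E. C. Canepa, D.-P. Covei and T. A. Pirvu, Stochastic production planning with regime switching, arXiv:2002.09724 (the version cited here); J. Ind. Manag. Optim. 19 (2023), 1697--1713.

\bibitem{CG1} M. Cirant and A. Goffi, Lipschitz regularity for viscous Hamilton--Jacobi equations with $L^p$ terms, arXiv:1812.03706.

\bibitem{CG2} M. Cirant and A. Goffi, On the problem of maximal $L^q$-regularity for viscous Hamilton--Jacobi equations, arXiv:2001.11970.

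\bibitem{Co} G. Conforti, Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton Jacobi Bellman equations, arXiv:2206.04009.

\bibitem{C1} D.-P. Covei, Stochastic production planning with regime switching: numerical and sensitivity analysis, optimal control, and Python implementation, arXiv:2505.08057.

\bibitem{C2} D.-P. Covei, Stochastic production planning in manufacturing systems, arXiv:2505.23149.

\bibitem{C3} D.-P. Covei, Optimal production planning under macroeconomic regime switches, arXiv:2603.23014.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, 2001.

\bibitem{IL} H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear second-order elliptic partial differential equations, J. Differential Equations 83 (1990), 26--78.

\bibitem{K} F. Kong, Endpoint maximal regularity for superquadratic Hamilton--Jacobi equations and applications to ergodic mean-field games systems, arXiv:2608.25066.

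\bibitem{LN} O. Ley and V. D. Nguyen, Lipschitz regularity results for nonlinear strictly elliptic equations and applications, J. Differential Equations 263 (2017), 4324--4354.

\bibitem{LR} T. Lindvall and L. C. G. Rogers, Coupling of multidimensional diffusions by reflection, Ann. Probab. 14 (1986), 860--872.

\bibitem{L80} P.-L. Lions, R\'esolution de probl\`emes elliptiques quasilin\'eaires, Arch. Rational Mech. Anal. 74 (1980), 335--353.

\bibitem{L85} P.-L. Lions, Quelques remarques sur les probl\`emes elliptiques quasilin\'eaires du second ordre, J. Analyse Math. 45 (1985), 234--254.

\bibitem{PP} A. Porretta and E. Priola, Global Lipschitz regularizing effects for linear and nonlinear parabolic equations, J. Math. Pures Appl. 100 (2013), 633--686.

\bibitem{PW} E. Priola and F.-Y. Wang, Gradient estimates for diffusion semigroups with singular coefficients, J. Funct. Anal. 236 (2006), 244--264.

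\bibitem{V} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, Math. USSR-Sb. 39 (1981), 387--403.

\bibitem{YZ} G. G. Yin and C. Zhu, Hybrid Switching Diffusions: Properties and Applications, Springer, 2010.

\end{thebibliography}

\end{document}
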